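# Hidden Convexity and Depth Saturation in Source-Marginalized Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inverse problems ask for a medium and a source from a single set of surface measurements. A Gaussian source can be integrated out, but the effect of this step on sampling and dimension reduction has been an open question. We determine it for elliptic systems in two and three dimensions whenever the source contains a diffuse Matérn component. The setting includes elasticity with unknown shear modulus and buried fault slip.

The marginal negative log-likelihood has an explicit convex limit that depends only on the surface trace of the medium. On any Sobolev ball of sufficiently smooth media, it is convex up to a correction that is bounded in two dimensions and logarithmic in the number of sensors in three. The posterior can therefore be sampled from an arbitrary starting point, with a number of likelihood evaluations nearly linear in the medium dimension and polylogarithmic in the number of sensors. Information about the medium at depth stays bounded for every sensor array and noise level. These results give certified reduced spaces that require no forward or adjoint solves, together with lower bounds on their rank.

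## 1. Introduction

Joint inversion for a medium $m$ and a source $s$ often produces data of the partially linear form $y=G(m)s+\epsilon$. Zhang, Luo, O'Leary-Roseberry, Villa, and Ghattas [1] developed reduced spaces and surrogates adapted to this form, called SPPL, in order to infer rigidity and fault slip from surface displacements. They note that a Gaussian source can be integrated out, and they leave two questions open. Does marginalization make posterior sampling easier? What is the dimension-reduction theory of the marginalized problem?

The marginal likelihood is a Gaussian density whose covariance depends on $m$ through a PDE solution operator, so it has no evident convexity. Moreover, recovering an interior coefficient from boundary data is severely ill posed. The stability estimates behind existing polynomial-time sampling results are therefore unavailable.

We answer both questions when the source includes a diffuse random body force of any positive amplitude. The forward map then factors into multiplication by $e^{-m}$ on the surface and an operator that depends on $m$ only at lower order. The first factor produces a strictly convex leading term. The second carries all the dependence on the interior, and its contribution is bounded or logarithmic.

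**Main contributions.**

1. We identify the convex limit of the marginal potential and bound its Hessian uniformly over a Sobolev ball of arbitrary radius (Theorem 3.1). The bounds allow a misspecified source amplitude.
2. We prove that information about the interior saturates, uniformly over surface sensor arrays and noise levels (Theorem 3.3).
3. We give a cold-start sampler whose number of likelihood evaluations grows only polylogarithmically with the amount of data (Theorem 4.1).
4. We show that the marginal posterior recovers the surface modulus while the joint MAP estimate does not (Proposition 4.2). We also give upper and lower bounds for medium reduction (Theorem 4.3).

**Related work.** Our results connect to sampling theory, source elimination, and spatial statistics.

First, Nickl and Wang [2], Bohr and Nickl [3], and Wang [4] prove polynomial-time sampling guarantees for nonlinear PDE problems with known sources. They use polynomial stability estimates to obtain log-concavity in a shrinking neighborhood of the truth. In general, cold-start MCMC can take exponential time [5]. Our main curvature bound is global, and it holds although the interior coefficient cannot be estimated consistently.

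Second, Gaussian marginalization is an established computational device; see [6, 7] for recent uses. Khoramian [8] analyzes the related quadratic source elimination and notes that it does not make the coefficient objective convex. Magra and van der Vaart [9] prove a Bernstein–von Mises theorem when the nonlinear parameter is a scalar. Failure of joint MAP estimation is known in blind deconvolution [10] and in hyperparameter estimation [11].

Third, the distinction between estimable and non-estimable covariance parameters is classical [12]. Bolin and Kirchner [13] characterize equivalence of Whittle–Matérn fields observed throughout a domain. Reiß [14] finds the reduced effective sample size for a varying amplitude under noise in one dimension. Fuglstad et al. [15] estimate elliptic coefficients numerically from one interior realization. We know of no earlier global curvature or sampling theorem for the marginalized problem with boundary data.

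Finally, we borrow the data-free KL bound of Cui and Zahm [16], the proximal sampler of [17, 18], and the commutator approach to Szegő limit theorems (see, for example, [19]).

## 2. Partially Linear Problems with Surface Data

### 2.1. State equation and observations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded connected domain. Its boundary consists of two disjoint nonempty closed hypersurfaces, a free surface $\Gamma$ and a clamped base $\Gamma_D$. A horizontally periodic layer is also allowed.

Let $H^1_D$ be the space of $H^1$ fields $\Omega\to\mathbb R^q$ that vanish on $\Gamma_D$. The state $u\in H^1_D$ solves
$$
\int_\Omega e^{m}a_0(\nabla u-\mathcal F s_F):\nabla\varphi=\int_\Omega s_V\cdot\varphi
\qquad\text{for all }\varphi\in H^1_D. \tag{2.1}
$$
Here $a_0$ is a fixed smooth, symmetric, pointwise positive semidefinite tensor whose energy is coercive on $H^1_D$. This covers scalar conduction, and elasticity with shear modulus $e^m$ and fixed Poisson ratio.

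The source $s=(s_V,s_F)$ consists of a body force and a slip. A displacement jump across a buried fault takes the form $\mathcal Fs_F$ after subtracting a fixed lifting of the jump supported away from $\Gamma$.

The whitened data are $y_i=u(x_i)+\epsilon_i$, with $x_1,\dots,x_n\in\Gamma$ and independent $\epsilon_i\sim\mathcal N(0,I_q)$. We write this as $y=G(m)s+\epsilon$.

### 2.2. Priors and the marginal posterior

Write $\|\cdot\|_\rho$ for the $H^\rho(\Omega)$ norm and $|h|_\Gamma$ for the $L^2(\Gamma)$ norm of the trace of $h$.

**Assumption 2.1 (Standing assumptions).**

(i) The source blocks are independent centered Gaussians, independent of $m$. The Cameron–Martin space of $s_V$ is $H^\sigma(\Omega)$ with squared norm $\varsigma^{-2}\sum_{j\le\sigma}\|\nabla^j\cdot\|_{L^2}^2$, where $\sigma\ge1$ is an integer and $\varsigma>0$.

(ii) The operator $\mathcal F$, which may be zero, maps the Cameron–Martin space of $s_F$ boundedly to $L^2$ fields supported in a fixed compact set disjoint from $\Gamma$.

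(iii) The surface is partitioned into $n$ cells of equal measure and diameter $O(n^{-1/(d-1)})$, and the $i$th cell contains $x_i$.

(iv) The medium lies in $\mathcal M=\{m:\|m\|_\rho\le R\}$, where $\rho\ge2\sigma+2d+2$ and $R\ge1$ is arbitrary.

(v) The data are generated by some $m^\dagger\in\mathcal M$ and the source $cs$, where $s$ follows the source prior and $0\le c\le R$.

The factor $c$ models the source-scale misspecification tested in [1]. Constants $C$ may depend on the fixed quantities in (i)–(iv) and on the PDE. They never depend on $n$, $m^\dagger$, $c$, or the medium prior.

Regard $G(m)$ as an operator on the Cameron–Martin space of the source. Integrating out $s$ gives $\pi^y(dm)\propto e^{-\Phi(m)}\pi_0(dm)$, where $\pi_0$ is the medium prior and
$$
\Phi(m)=\tfrac12\log\det\Sigma(m)+\tfrac12y^T\Sigma(m)^{-1}y,\qquad \Sigma(m)=I+G(m)G(m)^*.
$$
The law of $s$ given $(m,y)$ is an explicit Gaussian, so a draw from $\pi^y$ extends to a draw from the joint posterior. The marginal Fisher information in direction $h$ is
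$$
\mathcal I_m(h)=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\Sigma'[h])^2\big].
$$

## 3. Structure of the Marginal Posterior

### 3.1. Convex limit and global curvature

Define
$$
p=\frac{d-1}{2\sigma+3},\qquad N=n^p,\qquad
\ell=\begin{cases}1,&d=2,\\ \log N,&d=3.\end{cases}
$$
The number of surface modes whose signal exceeds the noise is of order $N$. For a smooth positive weight $\psi$, determined by the homogeneous problem in (B.2), set
$$
\mathcal E(m)=\frac12\int_\Gamma\psi\,\Big[(1-p)e^{-2pm}+p\,c^2e^{2(1-p)m-2m^\dagger}\Big]. \tag{3.1}
$$
Both terms are convex in $m$, and $\mathcal E''(m)[h,h]\asymp|h|_\Gamma^2$ on $\mathcal M$. If $c>0$, the integrand is minimized at $m=m^\dagger-\log c$.

**Theorem 3.1 (Global curvature of the marginal potential).** *There are $\kappa\in(0,1/4)$ and $C$ with the following property. If $n\ge C$ and $1\le t\le N^\kappa$, then with probability at least $1-e^{-t}$ the following statements hold for all $m,m'\in\mathcal M$ and $h\in H^\rho(\Omega)$.*

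*(i) The potential has the limit (3.1):*
$$
\big|\Phi(m)-\Phi(m')-N(\mathcal E(m)-\mathcal E(m'))\big|\le CN^{1/2+\kappa}.
$$

*(ii) Its Hessian satisfies*
$$
C^{-1}N|h|_\Gamma^2-C(\ell+t)\|h\|_\rho^2\ \le\ \Phi''(m)[h,h]\ \le\ CN|h|_\Gamma^2+C(\ell+t)\|h\|_\rho^2 .
$$

*(iii) If $c>0$ and $\sup_\Gamma|m-m^\dagger+\log c|\le(C\ell)^{-1}$, then, whatever the interior values of $m$,*
$$
\Phi''(m)[h,h]\ge(C\ell)^{-1}N|h|_\Gamma^2-Ct\|h\|_\rho^2 .
$$

*Moreover, $\mathcal I_m(h)$ satisfies both bounds in (ii) with $t=0$.*

See Appendix C for the proof.

By (ii), adding $C(\ell+t)\|m\|_\rho^2$ makes $\Phi$ convex on $\mathcal M$. The added term is at most $C(\ell+t)R^2$, which gives the following consequence.

**Corollary 3.2 (Global log-concave comparison).** *On the same event, for every log-concave prior on $\mathcal M$, there is a log-concave probability measure $\pi^\circ$ such that*
$$
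e^{-C(\ell+t)}\le\frac{d\pi^y}{d\pi^\circ}\le e^{C(\ell+t)}\qquad\text{on all of }\mathcal M.
$$

This property is created by marginalization. Suppose the source is known and $\mathcal F=0$. Along the line $m^\dagger+\theta$, the potential is $\frac12|y-e^{-\theta}z|^2$, where $z$ is the noise-free data. For $y=z$, its second derivative at $\theta=\log4$ is $-|z|^2/8$, which is of order $-n$.

### 3.2. Saturation at depth

Define the *surface jet* $\mathsf j(m)$ to be $m|_\Gamma$ when $d=2$, and $(m,\nabla m)|_\Gamma$ when $d=3$. Let $\mathbb P_m=\mathcal N(0,\Sigma(m))$.

**Theorem 3.3 (Bounded information about the interior).** *Replace Assumption 2.1(iii) by an arbitrary finite sensor array on $\Gamma$, with an arbitrary positive-definite noise covariance. There is a constant $C$, independent of the array and the noise, such that*
$$
D_{\rm KL}(\mathbb P_m\,\|\,\mathbb P_{m'})\le C\|m-m'\|_\rho^2
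\qquad\text{whenever } m,m'\in\mathcal M\text{ and }\mathsf j(m)=\mathsf j(m').
$$
*For every prior on $\mathcal M$, the conditional mutual information satisfies $I(m;y\mid\mathsf j(m))\le C$.*

See Appendix D for the proof.

By Le Cam's two-point argument, even the amplitude of a single buried anomaly of known shape cannot be estimated consistently. In contrast, the medium diagnostic of [1] conditions on the source. Without source or output truncation, its integrand is $\|G'(m)[h]\|_{\rm HS}^2$. This grows linearly in $n$ in every direction that changes the surface response to first order. It therefore exceeds the marginal information at depth by an unbounded factor.

## 4. Sampling, Recovery, and Reduced Spaces

Let $X\subset H^\rho(\Omega)$ have any finite dimension $D$. Let $\gamma$ be a centered Gaussian on $X$ with precision norm $\|\cdot\|_{R_m}$, and take $\pi_0=\gamma(\cdot\mid\mathcal M)$. The *prior-predictive law* means $m^\dagger\sim\pi_0$ and $c=1$. Throughout this section, $n\ge C$.

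### 4.1. Sampling from an arbitrary starting point

Let $\Lambda$ be $2$ plus the diameter of $\mathcal M\cap X$ in the norm $\|\cdot\|_{R_m}$.

**Theorem 4.1 (Cold-start sampling).** *Let $\delta\in(0,1)$ and $1\le t\le N^\kappa$. There is an algorithm, started at any point of $\mathcal M\cap X$, for which the following holds with prior-predictive probability at least $1-3e^{-t}$. Its output is within total variation distance $\delta+e^{t-N^\kappa}$ of $\pi^y$. Its expected number of evaluations of $\Phi$ and $\nabla\Phi$ is at most*
$$
e^{Ct}\,\ell\,D\,\log^2(nD\Lambda/\delta).
$$
*For arbitrary $m^\dagger$ and $c$, with probability at least $1-e^{-t}$, distance $\delta$ is attained with $e^{C(\ell+t)}D\log^2(nD\Lambda/\delta)$ evaluations in expectation.*

See Appendix E for the proof.

One evaluation uses $O(n)$ linear solves and dense linear algebra. The other operations are projections onto an explicit convex set and Gaussian draws conditioned on that set. They need no PDE solves, and they can be performed to any accuracy in polynomial time [20]. The theorem treats them as exact.

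### 4.2. Recovery on the surface

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues of $|\cdot|_\Gamma^2$ relative to $\|\cdot\|_{R_m}^2$ on $X$. We call the eigenvectors *surface modes*.

**Proposition 4.2 (Marginal versus joint estimation).**

*(i) If $c\ge1/R$, put $m^*=m^\dagger-\log c$. With probability at least $1-e^{-N^\kappa}$, for all $\varepsilon\ge N^{-1/8}$,*
$$
\pi^y\big(|m-m^*|_\Gamma>C\varepsilon\big)\le\frac{e^{-N\varepsilon^2}}{\pi_0(|m-m^*|_\Gamma\le\varepsilon)}.
$$

*(ii) Under the prior-predictive law,*
$$
\mathcal R:=\mathbb E\,\big|m^\dagger-\mathbb E[m\mid y]\big|_\Gamma^2\le C\sum_j\frac{\lambda_j}{1+N\lambda_j}+C\frac{\log N}N .
$$

*(iii) Fix the prior, let $c=1$, and suppose $m^\dagger-\delta\in\mathcal M\cap X$ for a constant $\delta\in(0,1]$. With probability tending to one, the medium component $\check m$ of every joint MAP estimate satisfies $|\check m-m^\dagger|_\Gamma\ge\delta/C$.*

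See Appendix F for the proof.

Part (i) shows that an error in the source amplitude passes to the surface modulus as the constant factor $1/c$. Relative variations along the surface are unaffected.

### 4.3. Certified reduction of the marginalized problem

For a subspace $Z\subset X$, let $\mu$ be the $R_m$-orthogonal projection of $m$ onto $Z$. Approximate the joint posterior in three steps:

1. Draw $\mu$ from its marginal posterior.
2. Draw the remaining medium coordinates from the prior given $\mu$.
3. Draw $s$ from its Gaussian law given $(m,y)$.

The prior-predictive expected KL error is $\mathcal K(Z)=I(m;y\mid\mu)$. No marginal likelihood that depends only on $\mu$ gives a smaller error.

Let $\vartheta_1\ge\vartheta_2\ge\cdots$ be the generalized eigenvalues of $\|\cdot\|_\rho^2$ relative to $\|\cdot\|^2_{R_m}$. We call their eigenvectors *bulk modes*.

**Theorem 4.3 (Reduction bounds).**

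*(i) If $Z$ contains the first $r_\Gamma$ surface modes and the first $r_\Omega$ bulk modes, then*
$$
\mathcal K(Z)\le CN\sum_{j>r_\Gamma}\lambda_j+C\ell\sum_{j>r_\Omega}\vartheta_j .
$$

*(ii) For every $Z$ with $\dim Z\le r\le D/2$,*
$$
\mathcal K(Z)\ge\frac r2\log\frac{r\lambda_{2r}}{e\,\mathcal R}+\log\gamma(\mathcal M).
$$

*(iii) If an approximate joint likelihood depends on $s$ through at most $N/C$ fixed linear coordinates, its posterior has expected KL error at least $N/C$.*

See Appendix F for the proof.

The spaces in (i) depend only on the medium prior. Consider a sufficiently fine discretization of a Matérn prior with Cameron–Martin space $H^\alpha(\Omega)$, where $\alpha>\rho+d/2$. Then $\lambda_j\asymp j^{-(2\alpha-1)/(d-1)}$. At fixed tolerance, it suffices to retain
$$
r_\Gamma=O\big(N^{(d-1)/(2\alpha-d)}\big)
$$
surface modes. The number of bulk modes is bounded for $d=2$ and polylogarithmic in $n$ for $d=3$.

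By (ii), every subspace meeting a fixed tolerance has dimension at least of order $N^{(d-1)/(2\alpha-1)}$. By (iii), a method that truncates the source, including SPPL, needs at least of order $N$ source coordinates.

## 5. Conclusion

With a diffuse Gaussian source, marginalization splits the surface inverse problem into a convex part on the surface and a weakly informed part at depth. This gives cold-start sampling guarantees, explicit reduced spaces, and a limit on what one event can reveal about the interior.

The constants deteriorate as $\varsigma\to0$, so the fault-only example of [1] is not covered. Our media are also smoother than draws from the medium prior used there. Apart from Theorem 3.3, the sensors must fill the free surface. Surface recovery relies on knowing how the variance of the diffuse source varies in space. Partial surface coverage, rougher media, and the transition to the fault-only regime remain open.

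## Appendix A. Factorization of the forward map

Put $k=d-1$, $\beta=\sigma+2$, and $b=\beta-\frac12$, so that $p=k/(2b)$. Since $b>1+k/2$, the space $H^b(\Gamma)$ is an algebra contained in $C^1(\Gamma)$.

We say that an operator $A$ has *weight* $a$ if its singular values satisfy $s_j(A)\le Cj^{-a/k}$. Weights add under products. They are preserved by finite sums, adjoints, and bounded factors. A bounded map into $H^a(\Gamma)$ has weight $a$ as a map into $L^2(\Gamma)$.

Unless a norm is displayed, directions of differentiation have unit norm. We use $C^{\beta+2}(\bar\Omega)$ for bulk functions and $H^b(\Gamma)$ for surface functions.

We use standard elliptic regularity [21, Ch. 4]. Suppose that $z\in H^1_D$ satisfies $\int e^ma_0\nabla z:\nabla\varphi=\int f\cdot\varphi+\int\mathsf F:\nabla\varphi$ for all $\varphi\in H^1_D$. Then
$$
\|z\|_{H^{j+2}}\le C\big(\|f\|_{H^j}+\|\mathsf F\|_{H^{j+1}}\big), \tag{A.1}
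$$
uniformly for $m$ bounded in $C^{j+1}$. We also use the local version of this estimate near $\Gamma$.

**Lemma A.1.** *There is a fixed positive elliptic classical pseudodifferential operator $\mathcal C$ of order $-2b$ on $\Gamma$ with the following properties. Put $Q=\mathcal C^{1/2}$ and $M_f=Q^{-1}fQ$. The covariance of $u|_\Gamma$ is $QV(m|_\Gamma,m)Q$, where*
$$
V(g,m)=M_{e^{-g}}K(m)M_{e^{-g}}^* .
$$
*Uniformly for $m\in\mathcal M$:*

*(a) $C^{-1}\le K\le C$. The operators $K-I$ and $K'$ have weight 1, and every higher derivative of $K$ has weight 2.*

*(b) $K'(m)[h]$ has weight 2 if $\nabla h=0$ on $\Gamma$.*

*(c) For $\|f\|_{H^b(\Gamma)}\le1$, $M_f$ is bounded and $M_f-f$ has weight 1.*

*Proof.* *The reference covariance.* The map $s_V\mapsto u|_\Gamma$ is bounded from $H^\sigma(\Omega)$ to $H^b(\Gamma)$. It has a uniformly bounded right inverse. To see this, extend a given trace to a field $u\in H^\beta\cap H^1_D$ with zero conormal derivative on $\Gamma$, and set $s_V=-\nabla\cdot(e^ma_0\nabla u)$. The extension exists because ellipticity makes the normal block of $a_0$ invertible.

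Let $\mathcal S$ be the solution operator for $m=0$ and $s_F=0$. Let $\mathcal C$ be the covariance of $(\mathcal Ss_V)|_\Gamma$. It is the composition of a Poisson operator, the inverses of two smooth elliptic boundary problems, and the trace. By the Boutet de Monvel calculus [22], it is a classical pseudodifferential operator of order $-2b$.

The right inverse gives $\langle f,\mathcal Cf\rangle\asymp\|f\|_{H^{-b}}^2$, so $\mathcal C$ is elliptic with positive-definite principal symbol. By [23], $Q$ is an invertible elliptic operator of order $-b$.

*The body force.* Define $T[m]w\in H^1_D$ by
$$
\int a_0\nabla(T[m]w):\nabla\varphi=\int a_0(w\otimes\nabla m):\nabla\varphi .
$$
This operator is linear in $m$. By (A.1), it maps $H^j$ to $H^{j+1}$ for $j=\beta,\beta+1$.

For $w=e^mu$ we have $e^m\nabla u=\nabla w-w\otimes\nabla m$. Hence $(I-T[m])w=w_0$ is equivalent to
$$
\int e^ma_0\nabla u:\nabla\varphi=\int a_0\nabla w_0:\nabla\varphi\qquad\text{for all }\varphi\in H^1_D.
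$$
By (A.1), $U(m)=(I-T[m])^{-1}$ is uniformly bounded on $H^j\cap H^1_D$ for $\beta\le j\le\beta+2$. When $s_F=0$, the solution of (2.1) is
$$
u=e^{-m}U(m)\mathcal Ss_V .
$$

Let $P_V(m)s_V=Q^{-1}(U(m)\mathcal Ss_V)|_\Gamma$. Then $P_V(0)P_V(0)^*=I$. The operators $U-I=T[m]U$ and $U'[h]=UT[h]U$ gain one derivative. Higher derivatives of $U$ contain at least two factors $T$ and gain two. Thus $P_V(m)-P_V(0)$ and $P_V'$ have weight 1, and the higher derivatives of $P_V$ have weight 2.

*The fault.* When $s_V=0$, the field $u$ satisfies a homogeneous equation and a homogeneous boundary condition in a collar of $\Gamma$. It is therefore bounded in $H^{\beta+2}$ on a smaller collar. Differentiating (2.1) in $m$ and shrinking the collar gives the same bound for each derivative, by induction.

Hence $P_F(m)s_F=Q^{-1}(e^mu)|_\Gamma$ and all its derivatives have weight 2. Set $K=P_VP_V^*+P_FP_F^*$. This proves the covariance formula and (a). The lower bound on $K$ comes from the right inverse.

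*Proof of (b).* We have $U'[h]=T[h]U+T[m]UT[h]U$, and the second term gains two derivatives. It remains to show that $(T[h]w)|_\Gamma\in H^{b+2}$ for $w\in H^\beta$.

Let $\varrho$ be smooth, vanish simply on $\Gamma$, and be positive elsewhere on $\bar\Omega$. Then $\mathsf F=a_0(w\otimes\nabla h)/\varrho$ belongs to $H^\beta$. Let $z_1\in H^{\beta+1}\cap H^1_D$ solve $\int a_0\nabla z_1:\nabla\varphi=\int\mathsf F:\nabla\varphi$. Testing with $\varrho\varphi$ shows that $z_2=T[h]w-\varrho z_1$ satisfies
$$
\int a_0\nabla z_2:\nabla\varphi=\int(a_0\nabla z_1-\mathsf F):(\varphi\otimes\nabla\varrho)-\int a_0(z_1\otimes\nabla\varrho):\nabla\varphi .
$$
By (A.1), $\|z_2\|_{H^{\beta+2}}\le C\|w\|_{H^\beta}$. Since $z_2=T[h]w$ on $\Gamma$, (b) follows.

*Proof of (c).* Boundedness follows from the algebra property. The Kato–Ponce estimate [24, §3.6] gives
$$
\|[Q^{-1},f]v\|_{L^2}\le C\|f\|_{C^1}\|v\|_{H^{b-1}}+C\|f\|_{H^b}\|v\|_{L^\infty}\le C\|v\|_{H^{b-1}}.
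$$
Thus $M_f-f=[Q^{-1},f]Q$ is bounded from $H^{-1}$ to $L^2$, and so has weight 1. ∎

## Appendix B. Determinant and trace asymptotics

Define $Bf=((Qf)(x_i))_{i\le n}$, so that $\Sigma=I+BVB^*$. Put
$$
\Sigma_0=I+BB^*,\qquad W=\Sigma_0^{-1/2}B,\qquad S=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}=I+W(V-I)W^* . \tag{B.1}
$$
Since $\|W\|\le1$, the bounds $C^{-1}\le V\le C$ imply $C^{-1}\le S\le C$. We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert–Schmidt norms.

*The reference spectrum.* Let $(\omega_j,e_j)$ be the eigenpairs of $\mathcal C$. The operator $\mathcal C^{-1}$ is a classical elliptic system of integer order $2b>k$ with positive-definite principal symbol. The diagonal expansion of its resolvent kernel [25, Thm. 2.7] gives, uniformly in $x$ as $z\to\infty$,
$$
\sum_j\frac{z\omega_j}{1+z\omega_j}|e_j(x)|^2=\psi_0(x)z^p+O\big(z^{p-1/(2b)}+\log z\big),
$$
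with $\psi_0$ smooth and positive. Since $k\le2$, the remainder is $O(z^{p/2})$. Integrating against $dz/z$ and setting $\psi=\psi_0/(p|\Gamma|^p)$ gives
$$
\sum_j\log\Big(1+\frac{z\omega_j}{|\Gamma|}\Big)|e_j(x)|^2=\psi(x)z^p+O(z^{p/2}),\qquad z\ge1. \tag{B.2}
$$

*The sensors.* Let $\nu=n/|\Gamma|$, and let $Q_nf$ equal $(Qf)(x_i)$ on the $i$th cell. Then $B^*B=\nu Q_n^*Q_n$. Since $H^b\subset C^1$,
$$
\nu\|Q-Q_n\|_{\rm HS}^2\le Cn^{1-2/k}\le C.
$$

Write $L(A)=\log\det(I+AA^*)$. The function $x\mapsto\sqrt{\log(1+x^2)}$ is 1-Lipschitz. By Mirsky's inequality, $\sqrt L$ is therefore 1-Lipschitz in the Hilbert–Schmidt norm. For $0\le V\le C$, (B.2) gives $L(\sqrt\nu\,QV^{1/2})\le CN$. Hence
$$
\log\det(I+BVB^*)=\log\det(I+\nu QVQ)+O(\sqrt N). \tag{B.3}
$$

In particular, $\|W\|_{\rm HS}^2\le L(B)\le CN$, and so $s_j(W)^2\le\min(1,CN/j)$. Let $A$ be a product containing $W$ and $W^*$, whose other factors are bounded and have total weight $a$. Horn's inequality [26] bounds its norms by the corresponding sums of products of singular values:
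$$
\begin{array}{c|cccc}
a&0&1&2&3\\\hline
\|A\|_{\rm tr}&CN&C\sqrt N&C\ell&C\\
\|A\|_{\rm HS}&C\sqrt N&C\sqrt\ell&C&C
\end{array} \tag{B.4}
$$

We also use the Landau–Kolmogorov inequality. Suppose $|f|\le\delta\le1$ on a fixed interval around $0$, and $|f^{(j)}|\le C_j$ there for every $j\ge1$. Then
$$
|f'(0)|+|f''(0)|\le C_\epsilon\,\delta^{1-\epsilon}\qquad\text{for every }\epsilon>0. \tag{B.5}
$$

**Lemma B.1.** *Let $V=F+A$ and $V_1=F_1+A_1$ be self-adjoint, where $F,F_1$ are scalar functions bounded in $H^b(\Gamma)$ and $A,A_1$ have weight 1. Suppose $V\ge C^{-1}$ and $F\ge C^{-1}$. Then, for every $\epsilon>0$,*
$$
\log\det(I+BVB^*)=N\int_\Gamma\psi F^p+O(\sqrt N), \tag{B.6}
$$
$$
\operatorname{tr}\big[(I+BVB^*)^{-1}BV_1B^*\big]=Np\int_\Gamma\psi F^{p-1}F_1+O(N^{1/2+\epsilon}). \tag{B.7}
$$

*Proof.* Along $F+\theta A$, $0\le\theta\le1$, the derivative of the log-determinant is $\operatorname{tr}(S^{-1}WAW^*)=O(\sqrt N)$. By (B.3), it therefore suffices to treat $\log\det(I+\nu QFQ)$.

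Choose $C_0$ with $C_0^{-1}\le F\le C_0$. Set
$$
\chi=1-F/C_0,\qquad \nu_0=C_0\nu,\qquad Y=\nu_0\mathcal C(I+\nu_0\mathcal C)^{-1}.
$$
Then $0\le\chi\le1-C_0^{-2}$, and
$$
\log\det(I+\nu QFQ)=\log\det(I+\nu_0\mathcal C)-\sum_{i\ge1}\frac1i\operatorname{tr}(Y\chi)^i .
$$

The resolvent identity gives $[Y,\chi]=Y_1(M_\chi^*-M_\chi)Y_1$, where $Y_1=(Y-Y^2)^{1/2}$. The middle factor has weight 1 by Lemma A.1(c), and $s_j(Y_1)^2\le\min(1,CN/j)$. Thus $\|[Y,\chi]\|_{\rm tr}\le C\sqrt N$. Reordering the factors by at most $i^2$ adjacent exchanges yields
$$
|\operatorname{tr}(Y\chi)^i-\operatorname{tr}(Y^i\chi^i)|\le Ci^2(1-C_0^{-2})^{i-1}\sqrt N .
$$
Summing the reordered series gives
$$
\log\det(I+\nu QFQ)=\int_\Gamma\sum_j\log\big(1+\nu F(x)\omega_j\big)|e_j(x)|^2\,dx+O(\sqrt N).
$$
Now (B.2) proves (B.6).

For (B.7), apply (B.6) to $V+\theta V_1$ on a small fixed interval. Every $\theta$-derivative of the log-determinant is $O(N)$ by (B.4). Apply (B.5) to the error divided by $N$. ∎

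## Appendix C. Proof of Theorem 3.1

Put $b_1=b+k+\frac18$ and $\kappa=\frac14-\frac{b_1}{2\rho-1}$. Assumption 2.1(iv) gives $0<\kappa<\frac14$. Define
$$
\mathsf n(h)^2=N|h|_\Gamma^2+\|h\|_\rho^2 .
$$
Interpolating the trace between $L^2(\Gamma)$ and $H^{\rho-1/2}(\Gamma)$ gives
$$
N^{1/2+\kappa}\|h\|_{H^{b_1}(\Gamma)}^2\le CN^{-\kappa}\mathsf n(h)^2. \tag{C.1}
$$

We treat $g$ and $m$ in $V(g,m)$ as independent variables, and set $g=m|_\Gamma$ at the end. Subscripts $g$ and $m$ denote derivatives in the directions $h|_\Gamma$ and $h$.

The vector $\eta=\Sigma_0^{-1/2}y$ has law $\mathcal N(0,S_\dagger)$. Here $S_\dagger$ is given by (B.1) with $V_\dagger=c^2V(m^\dagger|_\Gamma,m^\dagger)$, so $\|S_\dagger\|\le C$. Up to a constant,
$$
\Phi=\tfrac12\log\det S+\tfrac12\eta^TS^{-1}\eta .
$$
Write $\bar\Phi=\mathbb E\Phi$. For $a,a'\in\{g,m\}$, put
$$
\Xi_{aa'}=(S^{-1})_{aa'}=S^{-1}\big(S_aS^{-1}S_{a'}+S_{a'}S^{-1}S_a-S_{aa'}\big)S^{-1}.
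$$
Direct differentiation gives
$$
\bar\Phi_{aa'}=\tfrac12\operatorname{tr}(S^{-1}S_aS^{-1}S_{a'})+\tfrac12\operatorname{tr}\big[(S_\dagger-S)\Xi_{aa'}\big]. \tag{C.2}
$$
The full Hessian is the sum over the four pairs $(a,a')$. The first terms in (C.2) sum to $\mathcal I_m(h)$.

**Step 1: the surface block.** By Lemma A.1, $V-e^{-2g}$ and $V_\dagger-c^2e^{-2m^\dagger}$ have weight 1. Also,
$$
2\bar\Phi=\log\det\Sigma+qn+\operatorname{tr}\big[\Sigma^{-1}B(V_\dagger-V)B^*\big].
$$
Lemma B.1 therefore gives
$$
\bar\Phi=\tfrac{qn}2+N\mathcal E(g)+O(N^{1/2+\epsilon}), \tag{C.3}
$$
uniformly for $m\in\mathcal M$ and $g$ in bounded subsets of $H^b(\Gamma)$.

Every $g$-derivative of $\bar\Phi$ is $O(N)$ by (B.4). Apply (B.5) along lines in $g$, with $\epsilon$ small, and then use (C.1). This gives
$$
|\bar\Phi_{gg}-N\mathcal E''(g)[h,h]|\le CN^{1/2+\kappa}\|h\|^2_{H^b(\Gamma)}\le CN^{-\kappa}\mathsf n(h)^2 . \tag{C.4}
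$$

**Step 2: the mixed and bulk blocks.** Apply (B.7) with $V=I$ and $V_1=M_hM_h^*$. By homogeneity and (C.1),
$$
\|WM_h\|_{\rm HS}^2=Np\int_\Gamma\psi h^2+O\big(N^{1/2+\kappa}\|h\|_{H^b(\Gamma)}^2\big)\le C\mathsf n(h)^2 . \tag{C.5}
$$

We have $V_g=-(M_hV+VM_h^*)$ and $V_{gm}=-(M_hV_m+V_mM_h^*)$. The operator $V_m$ has weight 1, and $V_{mm}$ has weight 2. The singular-value bound for $W$ gives $\|V_mW^*\|_{\rm HS}\le C\sqrt\ell\,\|h\|_\rho$. Together with (C.5) and (B.4), this yields
$$
\|S_g\|_{\rm HS}\le C\mathsf n(h),\qquad \|S_m\|_{\rm HS}\le C\sqrt\ell\,\|h\|_\rho,
$$
$$
\|\Xi_{gm}\|_{\rm tr}\le C\sqrt\ell\,\mathsf n(h)\|h\|_\rho,\qquad \|\Xi_{mm}\|_{\rm tr}\le C\ell\|h\|_\rho^2 . \tag{C.6}
$$
By (C.2) and (C.4),
$$
\big|\bar\Phi''[h,h]-N\mathcal E''[h,h]\big|\le CN^{-\kappa}\mathsf n(h)^2+C\sqrt\ell\,\mathsf n(h)\|h\|_\rho+C\ell\|h\|_\rho^2 . \tag{C.7}
$$

Since $\mathcal E''[h,h]\asymp|h|_\Gamma^2$, Young's inequality shows that $\bar\Phi''$ satisfies (ii) with $t=0$ once $n\ge C$. Taking $m^\dagger=m$ and $c=1$ proves the assertion about $\mathcal I_m$.

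**Step 3: uniform fluctuations.** For symmetric $A$, put $\mathcal Z(A)=\eta^TA\eta-\mathbb E\,\eta^TA\eta$. The Hanson–Wright inequality [27] gives $|\mathcal Z(A)|\le Ct\|A\|_{\rm HS}$ with probability at least $1-e^{-t}$, for $t\ge1$.

Consider a family $A(\theta)$ that is bounded by $L_0$ and $L_0$-Lipschitz in the Hilbert–Schmidt norm. Suppose its parameter set has metric entropy at most $C\delta^{-a}$ at scale $\delta$, with $a<1$. Take nets at scales $2^{-j}$ and apply a union bound to the increments between successive nets. With probability at least $1-e^{-t}/4$,
$$
\sup_\theta|\mathcal Z(A(\theta))|\le CL_0\sum_{j\ge0}2^{-j}(t+j+2^{aj})\le CL_0t .
$$

We let $m$ and the bulk direction range over balls of $H^\rho(\Omega)$, with the $C^{\beta+2}$ metric. The surface direction ranges over the unit ball of $H^{b_1}(\Gamma)$, with the $H^b$ metric. By [28], the entropy exponents are $d/(\rho-\beta-2)$ and $k/(k+\frac18)$. Both are less than 1.

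Apply the bound to $S^{-1}-I$, $\Xi_{gg}$, $\Xi_{gm}$, and $\Xi_{mm}$. By (B.4), we may take $L_0$ equal to $C\sqrt N$, $C\sqrt N$, $C\sqrt\ell$, and $C$, respectively. These are also Lipschitz constants, because a further derivative does not lower any weight.

On the resulting event, the first bound and (C.3) prove (i). The other three bounds, (C.1), and $t\le N^\kappa$ give
$$
|(\Phi''-\bar\Phi'')[h,h]|\le Ct\big(\sqrt N\|h\|_{H^{b_1}(\Gamma)}^2+\|h\|_\rho^2\big)\le CN^{-\kappa}\mathsf n(h)^2+Ct\|h\|_\rho^2 . \tag{C.8}
$$
Together with (C.7), this proves (ii).

**Step 4: removing the logarithm.** Let $\varepsilon=\sup_\Gamma|m-m^\dagger+\log c|\le1$. Then $S_\dagger-S=W(F+A)W^*$, where $\|F\|_\infty\le C\varepsilon$ and $A$ has weight 1. We bound the second term of (C.2) in each block.

- For the $gg$ block, subtract from (C.4) the same estimate with $m^\dagger=m$ and $c=1$. The term is at most $C(\varepsilon+N^{-\kappa})\mathsf n(h)^2$.
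- By (C.6), $F$ contributes at most $C\varepsilon(\mathsf n(h)^2+\ell\|h\|_\rho^2)$ to the other blocks.
- The product $WAW^*\Xi_{gm}$ has weight 2. It contributes at most $C\ell\|h\|_{H^b(\Gamma)}\|h\|_\rho\le CN^{-\kappa}\mathsf n(h)^2$.
- The product $WAW^*\Xi_{mm}$ has weight 3. It contributes at most $C\|h\|_\rho^2$.

Combining these bounds with (C.8) gives
$$
\Phi''[h,h]\ge\mathcal I_m(h)-C(\varepsilon+N^{-\kappa})\big(N|h|_\Gamma^2+\ell\|h\|_\rho^2\big)-Ct\|h\|_\rho^2 .
$$
Because $\mathcal I_m\ge0$, Step 2 gives
$$
\mathcal I_m(h)\ge\mathcal I_m(h)/\ell\ge(C\ell)^{-1}N|h|_\Gamma^2-C\|h\|_\rho^2.
$$
If $\varepsilon\ell$ is below a small constant and $n$ is large, these two inequalities prove (iii). ∎

## Appendix D. Proof of Theorem 3.3

After whitening, any sensor array and noise covariance correspond to a bounded operator $B$. Formula (B.1) still holds, with $\|W\|\le1$ and $C^{-1}\le S\le C$. The Gaussian KL formula therefore gives
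$$
D_{\rm KL}(\mathbb P_m\|\mathbb P_{m'})\le C\|S(m)-S(m')\|_{\rm HS}^2\le C\|K(m)-K(m')\|_{\rm HS}^2 ,
$$
where the last step uses $m=m'$ on $\Gamma$.

Put $h=m-m'$. For $d=2$, $K'[h]$ has weight 1 with $k=1$. For $d=3$, it has weight 2 with $k=2$, by Lemma A.1(b). In both cases $s_j(K'[h])\le C\|h\|_\rho/j$. Integrating along the segment from $m'$ to $m$ proves the first claim.

For the second claim, let $m'$ be a conditionally independent copy of $m$ given $\mathsf j(m)$. Convexity of relative entropy gives
$$
I(m;y\mid\mathsf j(m))\le\mathbb E\,D_{\rm KL}(\mathbb P_m\|\mathbb P_{m'})\le4CR^2. \qquad ∎
$$

## Appendix E. Proof of Theorem 4.1

We use the log-Sobolev, Talagrand, and Brascamp–Lieb inequalities for strongly log-concave measures [29]. They remain valid after restriction to a convex set.

**Step 1: locating the trace.** Use Theorem 3.1 with confidence parameter $N^\kappa$, and let $\Theta_0$ be a large multiple of $N^\kappa$. By (ii), $\Phi+\Theta_0\|\cdot\|_\rho^2$ has bounded condition number in the squared norm $N|h|_\Gamma^2+\Theta_0\|h\|_\rho^2$.

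Run $C\log N$ steps of projected gradient descent on $\mathcal M\cap X$. From any starting point, this gives a point $\hat m(y)$ whose value is within 1 of the minimum. Comparing with $m^\dagger$ and using (i), we obtain
$$
|\hat m-m^\dagger|_\Gamma^2\le CN^{-1/2+\kappa}\le N^{-1/4}.
$$

Define the convex set
$$
\mathcal A=\{m\in\mathcal M\cap X:|m-\hat m|_\Gamma\le N^{-1/8}\}.
$$
Then $\mathbb E\,\pi^y(\mathcal A^c)=\mathbb P(m^\dagger\notin\mathcal A)\le e^{-N^\kappa}$. By Markov's inequality, $\pi^y(\mathcal A^c)\le e^{t-N^\kappa}$ with probability at least $1-e^{-t}$.

**Step 2: a log-concave proposal.** Suppose $m^\dagger\in\mathcal A$. Interpolation with the Lipschitz bound gives $\sup_\Gamma|m-m^\dagger|\le CN^{-1/16}$ on $\mathcal A$. Hence Theorem 3.1(iii) applies throughout $\mathcal A$.

Let $\Theta$ be a large multiple of $t$, and set
$$
J=\Phi+\Theta\|\cdot\|_\rho^2+\tfrac12\|\cdot\|_{R_m}^2 .
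$$
Use coordinates that are orthonormal for a suitable constant multiple of $\ell^{-1}N|h|_\Gamma^2+t\|h\|_\rho^2+\|h\|_{R_m}^2$. In these coordinates, $I\preceq\nabla^2J\preceq L_1I$ on $\mathcal A$, with $L_1\le C\ell$.

Draw from $\pi^\circ\propto e^{-J}1_{\mathcal A}$ and accept with probability $\exp\{\Theta(\|m\|_\rho^2-R^2)\}$. The accepted point has law $\pi^y(\cdot\mid\mathcal A)$, and at most $e^{Ct}$ draws are needed on average. It is enough to generate each draw to total variation accuracy $\delta e^{-Ct}$.

**Step 3: sampling the proposal.** We use the proximal sampler [17, 18] and include the argument for a constrained target. Let $\tau=(2L_1D)^{-1}$, and let $\Delta$ be the diameter of $\mathcal A$. Given $m$, draw $z\sim\mathcal N(m,\tau I)$. Then draw the next state from
$$
\pi_z(dm')\propto e^{-|m'-z|^2/(2\tau)}\,\pi^\circ(dm').
$$
This kernel preserves $\pi^\circ$.

The measures $\pi_z$ are $(1+\tau^{-1})$-strongly log-concave and differ by linear tilts. The log-Sobolev and Talagrand inequalities give $W_2(\pi_z,\pi_{z'})\le|z-z'|/(1+\tau)$. After $j$ steps, the $W_2$ error is therefore at most $\Delta(1+\tau)^{-j}$. The Gaussian smoothing in one further step bounds the total variation error by $\Delta\tau^{-1/2}(1+\tau)^{-j}$.

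To draw from $\pi_z$, iterate the map $x\mapsto x^+=\operatorname{Proj}_{\mathcal A}(z-\tau\nabla J(x))$. It is a $\frac12$-contraction on $\mathcal A$, so $O(\log(2+\Delta/\sqrt\tau))$ evaluations give $|x^+-x|\le\sqrt\tau$.

Propose $m'$ from $\mathcal N(z-\tau\nabla J(x),\tau I)$ conditioned on $\mathcal A$, and accept with probability
$$
\exp\big\{-J(m')+J(x)+\nabla J(x)\cdot(m'-x)\big\}.
$$
By convexity this is at most 1, and the accepted point has law $\pi_z$.

The proposal has mode $x^+$. Integration by parts on the convex set $\mathcal A$ gives $\mathbb E|m'-x^+|^2\le D\tau$, so $\mathbb E|m'-x|^2\le4D\tau$. By Jensen's inequality, the acceptance probability is at least $e^{-2L_1D\tau}=e^{-1}$.

Since $\Delta^2\le C(N+\Lambda^2)$, multiplying these counts proves the first claim. The exceptional events have total probability at most $3e^{-t}$.

For arbitrary $m^\dagger$ and $c$, omit Step 1. Take $\mathcal A=\mathcal M\cap X$ and let $\Theta$ be a large multiple of $\ell+t$. By Theorem 3.1(ii), $J$ has bounded condition number in the squared norm $N|h|_\Gamma^2+\Theta\|h\|_\rho^2+\|h\|_{R_m}^2$. Steps 2 and 3 then give the second claim. ∎

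## Appendix F. Proofs of the recovery and reduction bounds

*Proof of Proposition 4.2.* (i) We have $\mathcal E(m)-\mathcal E(m^*)\asymp|m-m^*|_\Gamma^2$ on $\mathcal M$, and $N^{1/2+\kappa}\le N\varepsilon^2$. Suppose $|m-m^*|_\Gamma>C\varepsilon$ and $|m'-m^*|_\Gamma\le\varepsilon$. For $C$ large, Theorem 3.1(i) gives $\Phi(m)-\Phi(m')\ge N\varepsilon^2$. Integrating over the two sets proves the claim.

(ii) Apply Corollary 3.2 with $t=\log N$. The potential of $\pi^\circ$ has Hessian at least $C^{-1}N|h|_\Gamma^2+\|h\|_{R_m}^2$. By the Brascamp–Lieb inequality, its variance in $|\cdot|_\Gamma$ is at most $C\sum_j\lambda_j/(1+N\lambda_j)$.

Also $D_{\rm KL}(\pi^y\|\pi^\circ)\le C\log N$. Talagrand's inequality therefore bounds the squared Wasserstein distance between the two measures, in $|\cdot|_\Gamma$, by $C\log N/N$. This bounds the variance of $\pi^y$. The exceptional event contributes at most $C/N$.

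(iii) Minimizing the joint objective over $s$ leaves $\Phi_{\rm vp}(m)+\frac12\|m\|_{R_m}^2$, where $\Phi_{\rm vp}=\frac12y^T\Sigma^{-1}y$. Subtracting half of (B.6) shows that Theorem 3.1(i) holds for $\Phi_{\rm vp}$, with limit
$$
\mathcal E_{\rm vp}(m)=\frac p2\int_\Gamma\psi\big(e^{2(1-p)m-2m^\dagger}-e^{-2pm}\big).
$$
The integrand is increasing in $m$, with derivative bounded below. Thus $\mathcal E_{\rm vp}(m^\dagger-\delta)\le\mathcal E_{\rm vp}(m^\dagger)-\delta/C$.

Comparing $\check m$ with $m^\dagger-\delta$ gives $\mathcal E_{\rm vp}(\check m)\le\mathcal E_{\rm vp}(m^\dagger)-\delta/C+o(1)$. The claim follows because $\mathcal E_{\rm vp}$ is Lipschitz in $|\cdot|_\Gamma$ on $\mathcal M$. ∎

*Proof of Theorem 4.3.* (i) Given $\mu$, the prior on the remaining coordinates is a standard Gaussian restricted to a convex set. Its log-Sobolev inequality gives the data-free bound of [16],
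$$
\mathcal K(Z)\le\tfrac12\sum_j\mathbb E_{\pi_0}\mathcal I_m(\phi_j),
$$
where $(\phi_j)$ is an $R_m$-orthonormal basis of $Z^\perp$. Insert the upper bound for $\mathcal I_m$ from Theorem 3.1. Since $Z^\perp$ is orthogonal to both retained families of modes, the two sums are at most the stated eigenvalue tails.

(ii) The span of the first $2r$ surface modes contains an $r$-dimensional subspace orthogonal to $Z$. Let $\zeta$ be orthonormal coordinates of $m$ on this subspace. Under $\gamma$, $\zeta$ is standard Gaussian and independent of $\mu$.

Write $\mathsf H$ for differential entropy. Since $D_{\rm KL}(\pi_0\|\gamma)=-\log\gamma(\mathcal M)$,
$$
\mathsf H(\zeta\mid\mu)\ge\tfrac r2\log(2\pi)+\log\gamma(\mathcal M).
$$
The posterior mean estimates $\zeta$ with mean squared error at most $\mathcal R/\lambda_{2r}$. The Gaussian maximum-entropy bound therefore gives
$$
\mathsf H(\zeta\mid\mu,y)\le\frac r2\log\frac{2\pi e\,\mathcal R}{r\lambda_{2r}}.
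$$
Subtracting, and using $\mathcal K(Z)\ge I(\zeta;y\mid\mu)$, proves (ii).

(iii) Let $\Pi$ be the orthogonal projector onto the $r_s$ retained source coordinates. The approximation keeps the prior on the other source coordinates. By the chain rule, its expected KL error is at least
$$
I(s;y\mid m,\Pi s)=\tfrac12\,\mathbb E\log\det\big(I+G(I-\Pi)G^*\big).
$$
Eigenvalue interlacing and $\log(1+x)\ge x/(1+x)$ bound this below by $\frac12\big(\mathbb E\operatorname{tr}(I-\Sigma^{-1})-r_s\big)$. By (B.7) with $V_1=V$, the trace is at least $N/C$. Enlarging $C$ proves (iii). ∎
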